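# Same Training Run, Lower Rank: The Optimal Rank–Accuracy Trade-off for LoRA Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rushka and Klabjan's gradient-flow analysis of LoRA, the training curve of the trace-squared loss depends on the initialization only through its norm, so rank one trains exactly like any higher rank. We ask how much rank is needed to reproduce a training run for other losses. Among convex losses on square matrices, rank is irrelevant for *all* initializations only for functions of a Hurwitz–Radon family of measurements. With a *suitable* initialization, however, rank $\sqrt{2pN}$ exactly reproduces the predictions of any adapter for $N$ gradient steps on any loss with $p$ linear measurements, and this bound is sharp. For least squares, we determine the optimal worst-case error $\mathcal E$ with which rank-$r$ gradient flow can follow full fine-tuning for all time:
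$$\ln(1/\mathcal E)\sim\theta(\kappa)\left(p-\sqrt{p^2-r^2}\right),\qquad \sqrt{p\ln p}\ll r\le p-2 .$$
Here $\theta$ is an explicit function of the condition number. The lower bound covers every initial matrix $A$ and all constant learning rates.

## 1 Introduction

Low-Rank Adaptation (LoRA) [8] writes the update to a pretrained matrix as $BA$, with $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times m}$, and trains both factors from $B=0$. Rushka and Klabjan [14] solve its gradient flow (GF) for the loss $\frac12\operatorname{Tr}^2(W_0-BA)$. For Gaussian $A$, they show that the relative distance between the limits of LoRA and of full fine-tuning has mean square $(n^2+n-2)/(nr+2)$. No initialization improves much on this $r^{-1/2}$ law for the weights, since a rank-$r$ matrix with the right trace lies at relative distance at least $\sqrt{n/r-1}$.

Their solution has a second feature. The residual $\operatorname{Tr}(W_0-BA)$, computed in [14, Appendix C], depends on the initial $A$ only through $\|A\|$. The weights change with the rank, but the quantity seen by the loss does not change at any time. This suggests the question studied here:

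*For a general loss, how much rank does an adapter need in order to make the same predictions, throughout training, as a much wider adapter or as full fine-tuning?*

We consider losses that depend on the update through $p$ linear measurements. The trace-squared loss has $p=1$. For a linear layer or a linearized network, $p$ is the number of scalar outputs on the data.

### 1.1 Related Work

#### 1.1.1 Matching Full Fine-Tuning

Malladi et al. [11] use the Johnson–Lindenstrauss lemma to show that a random initialization of rank $O(\varepsilon^{-2}\log p)$ preserves the tangent kernel entrywise to accuracy $\varepsilon$. This is again an $r^{-1/2}$ law. Data-dependent initializations have been designed to match the first gradient step [15], multi-step gradients [7], or the predictions of the linearized minimizer [18]. We know of no earlier determination of the best possible error over a whole trajectory. Our rank depends on $\varepsilon$ only through $\sqrt{\log(1/\varepsilon)}$, and we prove that this is optimal.

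#### 1.1.2 Existence of Low-Rank Solutions

Jang, Lee and Ryu [10] apply the rank reduction of Barvinok [1] and Pataki [12] to LoRA. They obtain a minimizer with $r(r+1)/2\le p$ and show that, above this rank, a generically perturbed objective has no spurious local minima. Their results concern the end point of training. We apply the same classical reduction to the initialization, which controls the entire path.

#### 1.1.3 Compression of Training Dynamics

The closest idea is the dynamical lottery ticket theorem of Wang et al. [16]. By matching moments, they compress a layer of $R$ neurons in $\mathbb R^D$ to $O(\log^D(R/\varepsilon))$ neurons with nearly the same dynamics. For LoRA one has $D\ge m$, so this gives nothing below the trivial rank $m$. Their compression does not depend on the loss. Ours does, and in return the dimension disappears from the exponent. Yaras et al. [17] compress trajectories of deep factorizations when the target has low rank, which we do not assume.

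### 1.2 Contributions

1. We classify the convex losses on square matrices whose training curves are independent of rank (Theorem 2.1).
2. We show that rank $\sqrt{2pN}$ exactly reproduces the predictions of $N$ gradient steps, without convexity or small step sizes. The constant $\sqrt2$ is optimal (Theorem 2.3).
3. For GF on analytic convex losses, with both factors training, we show that the best error at rank $r$ is of order at most $m^2e^{-cr^2/p}$ on a fixed time interval (Theorem 2.5).
4. Our main result determines the exact exponent of the optimal all-time error against full fine-tuning for least squares (Theorem 2.6).

### 1.3 Notation

Vectors are bold, and $\mathbf e_i$ is the $i$th standard basis vector. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius or Euclidean inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Given measurements $M_1,\dots,M_p\in\mathbb R^{n\times m}$, put
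$$\mathcal M(W)=(\langle M_i,W\rangle)_{i\le p},\qquad \mathcal M^*(\mathbf v)=\sum_i v_iM_i .$$
We call $\mathcal M(W)$ the *predictions* of the update $W$. For symmetric $S\in\mathbb R^{m\times m}$, define
$$(K_S)_{ij}=\operatorname{Tr}(M_i^TM_jS),\qquad K=K_{I_m}.$$
Thus $K_S\mathbf v=\mathcal M(\mathcal M^*(\mathbf v)S)$. The matrix $K_S$ is symmetric, linear in $S$, and positive semidefinite when $S$ is.

## 2 Results

We absorb the pretrained weights into the loss $f$ and regard it as a function of the update. The LoRA flow is
$$\dot Y=-GX^T,\qquad \dot X=-\gamma Y^TG,\qquad G=\nabla f(YX),\qquad Y(0)=0,\quad X(0)=X_0. \tag{1}$$
The flow of [14] is the case $\gamma=1$. Learning rates $\eta_B>0$ and $\eta_A\ge0$ reduce to (1) with $\gamma=\eta_A\eta_B$, by replacing $(Y,X)$ with $(Y/\sqrt{\eta_B},\sqrt{\eta_B}X)$. Full fine-tuning is the case $\gamma=0$, $X_0=I_m$.

Along (1), the quantity $\|X\|^2-\gamma\|Y\|^2$ is constant, and
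$$\tfrac{d}{dt}f(YX)=-\|GX^T\|^2-\gamma\|Y^TG\|^2. \tag{2}$$
If $f$ is $C^2$ and $\Delta=f(0)-\inf f$ is finite, Cauchy–Schwarz gives
$$\|Y(t)\|^2\le t\Delta,\qquad \|X(t)-X_0\|^2\le\gamma t\Delta. \tag{3}$$
In particular, the flow exists for all $t\ge0$.

### 2.1 Losses Without a Trade-off

Call $f$ *rank-blind* if, for every translate $f(W_0+\cdot)$, the loss curve of (1) with $\gamma=1$ depends on $r$ and $X_0$ only through $\|X_0\|$. The trace-squared loss is rank-blind, and few other losses are.

**Theorem 2.1.** *Let $f:\mathbb R^{n\times n}\to\mathbb R$ be convex, $C^2$ and bounded below. Then $f$ is rank-blind if and only if $f=\phi\circ\mathcal M$ for measurements satisfying*
$$M_i^TM_j+M_j^TM_i=2\delta_{ij}I_n. \tag{4}$$

The proof is in Appendix A. Write $n=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. By the Hurwitz–Radon theorem [9, 13], a family (4) exists exactly when $p\le 8a+2^b$. So for $n=4096$ a rank-blind convex loss sees at most 25 measurements. For odd $n$ it is a function of the trace, up to an orthogonal transformation.

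For other losses, a random initialization can be no better in predictions than in weights. Take $f(W)=\frac12(w_{11}-1)^2$ and $\gamma=0$. The residual is $e^{-st}$ with $s=\|X_0\mathbf e_1\|^2$, and for Gaussian $X_0$ the rate $s$ has relative fluctuations of order $r^{-1/2}$. We therefore turn to chosen initializations.

### 2.2 Exact Rank Reduction for Gradient Descent

**Lemma 2.2** (Barvinok [1], Pataki [12]). *Given $S\succeq0$ and $d$ linear functionals on symmetric matrices, there is $S'\succeq0$ on which they take the same values as on $S$, whose range lies in that of $S$, and whose rank $r'$ satisfies $r'(r'+1)/2\le d$. In particular, $r'\le r$ whenever $d\le r(r+3)/2$.*

Indeed, while $r'(r'+1)/2>d$, some nonzero symmetric matrix supported on the current range is annihilated by all the functionals. One moves along it, or along its negative, until an eigenvalue reaches zero.

A *linear scheme* produces pairs $(B_j,A_j)$, $0\le j\le N$, by
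$$B_j=\sum_{l<j}\alpha_{jl}G_lA_l^T,\qquad A_j=\beta_jA_0+\sum_{l<j}\beta_{jl}B_l^TG_l,\qquad G_j=\nabla f_j(B_jA_j). \tag{5}$$
The scalar coefficients are fixed, $\beta_0=1$, and each $f_j=\phi_j\circ\mathcal M_j$ is differentiable with at most $p$ measurements. This covers minibatches, momentum, weight decay and step-size schedules. It also covers the simultaneous and sequential variants of [14, Algorithm 1], by listing the pairs at which gradients are evaluated.

Induction on $j$ gives $B_j=P_jA_0^T$ and $A_j=A_0Q_j$, where
$$P_j=\sum_{l<j}\alpha_{jl}G_lQ_l^T,\qquad Q_j=\beta_jI_m+\sum_{l<j}\beta_{jl}P_l^TG_l .$$
These matrices depend only on $G_0,\dots,G_{j-1}$, and
$$B_jA_j=P_jSQ_j,\qquad S=A_0^TA_0. \tag{6}$$
So once the gradients of a run are frozen, its predictions are linear in $S$.

Freeze them, and apply Lemma 2.2 to the trace and to the coordinates of $S\mapsto\mathcal M_j(P_jSQ_j)$ for $1\le j\le N$. Factor the result as $S'=A_0'^TA_0'$, and run the scheme from $A_0'$. Both runs start at the zero update, so they share $G_0$. If they share $G_0,\dots,G_{j-1}$, they share $P_j$ and $Q_j$. By (6) they then have the same predictions at step $j$, and hence the same $G_j$. This proves part (a) below.

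**Theorem 2.3.**

*(a) For every linear scheme and every $A_0\ne0$, of any rank, there is $A_0'\in\mathbb R^{r\times m}$ with*
$$r(r+1)/2\le pN+1,\qquad\text{hence}\qquad r\le\sqrt{2pN},$$
*whose run has exactly the same predictions at steps $0,\dots,N$. Moreover, $\|A_0'\|=\|A_0\|$, and the rows of $A_0'$ lie in the row space of $A_0$.*

*(b) Let $1\le N\le p$, $\alpha>0$ and $m(m+1)/2\le pN-N(N-1)/2$. There is a least-squares loss with $p$ measurements for which the first $N$ predictions of simultaneous gradient descent with step size $\alpha$, started from $A_0=I_m$, are not reproduced from any initialization of rank less than $m$.*

Part (b) is proved in Appendix B. It shows that $\sqrt{2pN}$ is asymptotically exact when $N=o(p)$. In part (a), $\phi_j$ may ignore some coordinates, so test points can be counted among the measurements.

### 2.3 Rank Reduction for Gradient Flow

In continuous time there are infinitely many predictions to match. If the run is analytic in $t$, it suffices to match finitely many Taylor coefficients.

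**Assumption 2.4** (Analytic Convex Loss). *The loss $f=\phi\circ\mathcal M$ is convex, has $p$ measurements, and satisfies $f(0)-\inf f\le L$. Its gradient extends holomorphically to $\{W\in\mathbb C^{n\times m}:\|\operatorname{Im}W\|<1\}$ and is $L$-Lipschitz there.*

This holds for least squares. It also holds for the mean logistic and cross-entropy losses with $\|M_i\|\le1$, with $L$ depending only on the initial loss. Let $\Pi$ be the orthogonal projection onto the span of the $M_i$.

**Theorem 2.5.** *Under Assumption 2.4, let $(Y,X)$ solve (1), at any rank, with $0\le\gamma\le1$ and $\|X_0\|_{\rm op}\le1$. For all $T>0$ and $r\ge1$ there is $X_0'\in\mathbb R^{r\times m}$ with $\|X_0'\|=\|X_0\|$ whose flow $(Y',X')$, with the same $\gamma$, satisfies*
$$\sup_{0\le t\le T}\|\Pi(Y'X'-YX)\|\le Cm^2e^{-cr^2/p}.$$
*The constants $c,C>0$ depend only on $L$ and $T$.*

The proof is in Appendix C. Neither flow is required to keep $X$ close to its initial value.

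### 2.4 The Optimal Trade-off Against Full Fine-Tuning

Now let $f(W)=\frac12\|\mathcal M(W)-\mathbf b\|^2$, where the spectrum of $K$ lies in $[1,\kappa]$ and $\kappa>1$. Full fine-tuning has predictions $\mathbf u_*(t)=(I-e^{-tK})\mathbf b$, and LoRA has predictions $\mathbf u(t)=\mathcal M(Y(t)X(t))$. The best accuracy that rank $r$ can guarantee is
$$\mathcal E(r,p,\kappa)=\sup_{n,m,\mathcal M,\mathbf b\ne0}\ \inf_{X_0\in\mathbb R^{r\times m},\ \gamma\ge0}\ \sup_{t\ge0}\frac{\|\mathbf u(t)-\mathbf u_*(t)\|}{\|\mathbf b\|}.$$

Two quantities govern $\mathcal E$. The first counts constraints. Making $K_S$ agree with $K$ on a $k$-dimensional subspace imposes $kp-k(k-1)/2$ linear conditions on $S$. In view of Lemma 2.2, we define
$$k(r,p)=\max\left\{k\in\{0,\dots,p\}:\ kp-\tfrac{k(k-1)}2\le\tfrac{r(r+3)}2\right\}.$$

The second measures how well a $k$-dimensional subspace can capture the curve $e^{-tK}\mathbf b$:
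$$\zeta_k=\inf_{z_1,\dots,z_k>0}\ \max_{1\le\lambda\le\kappa}\ \prod_{j=1}^k\frac{|\lambda-z_j|}{\lambda+z_j},\qquad \zeta_0=1 .$$
Classically, $\zeta_k^2$ is the Zolotarev number of the intervals $[-\kappa,-1]$ and $[1,\kappa]$. By [2, Eq. (3.1) and Corollary 3.2],
$$e^{-\theta k}\le\zeta_k\le2e^{-\theta k},\qquad \theta=\theta(\kappa)=\pi\,\frac{\mathcal K(1/\kappa)}{\mathcal K(\sqrt{1-\kappa^{-2}})}, \tag{7}$$
where $\mathcal K(x)=\int_0^{\pi/2}(1-x^2\sin^2s)^{-1/2}ds$. One has $\theta\ge\pi^2/(2\ln4\kappa)$, with asymptotic equality as $\kappa\to\infty$.

**Theorem 2.6.** *If $r\ge p$, then $\mathcal E(r,p,\kappa)=0$. There is an absolute constant $C$ such that, for $1\le r\le p-2$,*
$$(p\kappa)^{-C}e^{-\theta k(r,p-1)}\ \le\ \mathcal E(r,p,\kappa)\ \le\ \big(4k(r,p)+2\big)e^{-\theta k(r,p)}. \tag{8}$$
*Consequently, if $\kappa$ is fixed, $r\le p-2$ and $r^2/(p\ln p)\to\infty$, then*
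$$\ln\frac1{\mathcal E(r,p,\kappa)}=(1+o(1))\,\theta(\kappa)\left(p-\sqrt{p^2-r^2}\right). \tag{9}$$

The upper bound is proved in Appendix D, and the lower bound and (9) in Appendix E. Both bounds remain valid if the infimum is restricted to $\gamma>0$.

For fixed $\kappa$, rank $O(\sqrt{p\ln(1/\varepsilon)})$ therefore suffices for every $\varepsilon\le1/2$. When $\ln p\ll\ln(1/\varepsilon)\ll p$, the least rank that guarantees accuracy $\varepsilon$ is
$$(1+o(1))\sqrt{2p\ln(1/\varepsilon)/\theta(\kappa)} .$$
Compared with the rank $\sqrt{2p}$ that suffices to represent a minimizer [10], following the whole trajectory costs a factor $\sqrt{\ln(1/\varepsilon)/\theta(\kappa)}$.

## 3 Conclusion

The rank independence of the trace-squared loss is exceptional if it must hold for all initializations. With a chosen initialization it extends to general losses, because a run's predictions are linear in $A_0^TA_0$ once its gradients are fixed. The optimal error then decays like a Gaussian in $r$, in contrast with the $r^{-1/2}$ law of random initialization.

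Several limitations remain. Our initializations use the reference run or resolvents of $K$, so the results describe what low rank can achieve and do not give a faster algorithm. They require linear measurements and do not cover coordinatewise methods such as Adam. The lower bounds are worst-case, and we do not claim that Theorem 2.5 is sharp. The polynomial factor in (8) leaves the range $r=O(\sqrt{p\ln p})$ undetermined, and we have not decided whether $\mathcal E(p-1,p,\kappa)>0$.

## Appendix A. Proof of Theorem 2.1

**Sufficiency.** Assume (4). Every $G=\mathcal M^*(\mathbf g)$ satisfies $G^TG=\|\mathbf g\|^2I$. Since $G$ is square, also $GG^T=\|\mathbf g\|^2I$. By polarization, the symmetric parts of $M_i^TG$ and $GM_i^T$ both equal $g_iI$.

Put $\mathbf u=\mathcal M(YX)$, $\nu=\|X\|^2+\|Y\|^2$ and $\mathbf g=\nabla\phi(\mathcal M(W_0)+\mathbf u)$. Then
$$\dot u_i=-\langle M_i,GX^TX+YY^TG\rangle=-\nu g_i,\qquad \dot\nu=-4\langle\mathbf g,\mathbf u\rangle .$$
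This is a closed system with initial value $(\mathbf 0,\|X_0\|^2)$, so $f$ is rank-blind.

**Necessity.** Let $G=\nabla f(W)$. The loss curve started at $W$ has initial slope $-\|GX_0^T\|^2$. This depends only on $\|X_0\|$, so $G^TG$ is a multiple of $I$.

Fix a traceless symmetric matrix $\Xi$. Then $\langle G,G\Xi\rangle=0$ for every $W$. Differentiating in $W$ gives $\nabla^2f(W)[G\Xi]=0$. Hence both $f$ and $\nabla f$ are constant along the integral curves of the field $W\mapsto\nabla f(W)\Xi$. These curves are therefore the full lines $W+tG\Xi$.

For any $W'$, convexity gives
$$f(W'+tG\Xi)\le\tfrac12f(2W'-W)+\tfrac12f(W+2tG\Xi).$$
The right side does not depend on $t$, and a convex function on $\mathbb R$ that is bounded above is constant. Thus $\langle G',G\Xi\rangle=0$ for $G'=\nabla f(W')$. Since $\Xi$ was arbitrary, $G^TG'+G'^TG$ is a multiple of $I$ for any two gradients.

Choose an orthogonal basis $M_1,\dots,M_p$ of the span of all gradients, with $\|M_i\|^2=n$. It satisfies (4), and $f$ depends only on these measurements. ∎

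## Appendix B. Measurements That Determine the Initialization

Both lower bounds use the following construction.

**Lemma B.1.** *Let $1\le k\le q$, $m(m+1)/2\le kq-k(k-1)/2$ and $\lambda_1,\dots,\lambda_q\in[1,\kappa]$. There are $M_1,\dots,M_q\in\mathbb R^{qm\times m}$ such that*

*(i) $K=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$;*

*(ii) $\mathcal M^*(\mathbf v)^T\mathcal M^*(\mathbf v)\succeq\frac{\|\mathbf v\|^2}{2m}I_m$ for all $\mathbf v$;*

*(iii) $\|S\|\le6\kappa m^3\max_{i\le k,\,j\le q}|(K_S)_{ij}|$ for every symmetric $S$.*

*Proof.* There are $kq-k(k-1)/2$ pairs $(i,j)$ with $i\le k$ and $i\le j\le q$. Take an orthonormal basis of the traceless symmetric $m\times m$ matrices. It has $m(m+1)/2-1$ elements, so we can assign them to distinct pairs other than $(1,1)$. Call the element assigned to $(i,j)$ both $\Xi_{ij}$ and $\Xi_{ji}$, and set all other $\Xi_{ij}$ to zero.

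The block matrix $\Xi=(\Xi_{ij})$ is symmetric, with $\|\Xi\|\le\sqrt2\,m$. Hence
$$H=\frac1m\left(\operatorname{diag}(\lambda_1,\dots,\lambda_q)\otimes I_m+\frac{\Xi}{3m}\right)\succeq\frac1{2m}I .$$
Define $[M_1,\dots,M_q]=H^{1/2}$. This gives (ii), and
$$(K_S)_{ij}=\lambda_i\delta_{ij}\frac{\operatorname{Tr}S}m+\frac{\langle\Xi_{ij},S\rangle}{3m^2}.$$
Taking $S=I_m$ gives (i).

Let $\eta$ be the maximum in (iii). The entry $(1,1)$ gives $|\operatorname{Tr}S|\le m\eta$. The other entries then give $|\langle\Xi_{ij},S\rangle|\le6\kappa m^2\eta$. Together with $I_m/\sqrt m$, the assigned matrices form an orthonormal basis of the symmetric matrices with at most $m^2$ elements. This proves (iii). ∎

**Proof of Theorem 2.3(b).** Apply Lemma B.1 with $q=p$, $k=N$ and distinct $\lambda_i\in[1,2]$. Use the labels $\sigma\mathbf b$, where $\mathbf b=\mathbf e_1+\dots+\mathbf e_N$ and $\sigma>0$.

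For the run from $A_0=I_m$, we have $P_{j+1}=P_j-\alpha G_jQ_j^T$ and $Q_{j+1}=Q_j-\alpha P_j^TG_j$. These matrices are polynomials in $\sigma$, and induction gives
$$Q_j=I_m+O(\sigma^2),\qquad P_j=\sigma\mathcal M^*(\mathbf v_j)+O(\sigma^2),\qquad \mathbf v_j=\alpha\sum_{l<j}(I-\alpha K)^l\mathbf b .$$
By the Vandermonde determinant, $\mathbf v_1,\dots,\mathbf v_N$ have the same span as $\mathbf e_1,\dots,\mathbf e_N$. By (iii), the linear map $S\mapsto(K_S\mathbf v_j)_{j\le N}$ is therefore injective on symmetric matrices. It is the limit as $\sigma\to0$ of
$$\Lambda_\sigma:S\mapsto\big(\sigma^{-1}\mathcal M(P_jSQ_j)\big)_{j\le N}.$$
Fix $\sigma$ small enough that $\Lambda_\sigma$ is injective.

A run from $A_0'$ with the same predictions has the same gradients, and hence the same $P_j,Q_j$. By (6), $\Lambda_\sigma(A_0'^TA_0')=\Lambda_\sigma(I_m)$. So $A_0'^TA_0'=I_m$, and $A_0'$ has rank $m$. ∎

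## Appendix C. Proof of Theorem 2.5

Here $c,C$ denote positive constants depending only on $L$ and $T$.

**Step 1: Analyticity.** By (3), $\|Y\|$ and $\|X\|_{\rm op}$ are at most $C$ on $[0,T]$. Smoothness gives $\|\nabla f\|^2\le2L(f-\inf f)$, so $\|G\|\le\sqrt2L$ along every solution of (1).

Fix $t_0\in[0,T]$. A complex perturbation of $(Y(t_0),X(t_0))$ of norm at most $c$ changes the product by at most $1/2$. On this ball the vector field in (1) is holomorphic, with transposes taken without conjugation, and is bounded by $C$. The solution therefore extends holomorphically to a disc $|t-t_0|\le2\rho$, on which $\|G\|\le C$. The radius $\rho$ depends only on $L$ and $T$.

Define $P,Q$ by the linear system
$$\dot P=-GQ^T,\qquad \dot Q=-\gamma P^TG,\qquad P(0)=0,\quad Q(0)=I_m .$$
By uniqueness, $Y=PX_0^T$ and $X=X_0Q$. By Grönwall's inequality, $\|P\|_{\rm op},\|Q\|_{\rm op}\le C$ on all the discs. Hence $F_S(t)=\Pi(P(t)SQ(t))$ is holomorphic there, with $\|F_S\|\le C\operatorname{Tr}S$ for $S\succeq0$.

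**Step 2: Matching coefficients.** Cover $[0,T]$ by $J\le C$ intervals of radius $\rho$ centered in $[0,T]$, and put $d=\lfloor r^2/(2pJ)\rfloor$. The trace of $S$, together with the first $d$ Taylor coefficients of $F_S$ at each center, gives at most $pJd+1\le r(r+3)/2$ real linear functionals.

Apply Lemma 2.2 to $S=X_0^TX_0$, whose trace is at most $m$. We obtain $S'=X_0'^TX_0'$ with $X_0'\in\mathbb R^{r\times m}$. Cauchy's estimates give
$$\delta:=\sup_{[0,T]}\|F_{S'}-F_S\|\le Cm2^{-d}.$$

**Step 3: Stability.** The pair $\tilde Y=PX_0'^T$, $\tilde X=X_0'Q$ satisfies $\dot{\tilde Y}=-G\tilde X^T$ and $\dot{\tilde X}=-\gamma\tilde Y^TG$. Since $\nabla f=\nabla f\circ\Pi$, we have $\|\nabla f(\tilde Y\tilde X)-G\|\le L\delta$.

Let $G'=\nabla f(Y'X')$, and set
$$D_Y=Y'-\tilde Y,\quad D_X=X'-\tilde X,\quad D_W=Y'X'-\tilde Y\tilde X,\quad E=\|D_Y\|^2+\gamma^{-1}\|D_X\|^2 .$$
If $\gamma=0$, then $D_X=0$ and the last term is omitted. We compute
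$$\begin{aligned}\tfrac12\dot E&=-\langle G',D_YX'+Y'D_X\rangle+\langle G,D_Y\tilde X+\tilde YD_X\rangle\\&=-\langle G'-G,D_W\rangle-\langle G'+G,D_YD_X\rangle\\&\le L\delta\|D_W\|+CE .\end{aligned}$$
The last line uses convexity in the form $\langle G'-\nabla f(\tilde Y\tilde X),D_W\rangle\ge0$.

Now $D_W=D_YX'+\tilde YD_X$, and $\|X'\|,\|\tilde Y\|\le C\sqrt m$. So $\|D_W\|\le C\sqrt{mE}$ and $\dot E\le C(m\delta^2+E)$. Since $E(0)=0$, we get $E\le Cm\delta^2$ and $\|D_W\|\le Cm\delta$. The total error is at most $\delta+Cm\delta\le Cm^22^{-d}$. ∎

## Appendix D. Upper Bound in Theorem 2.6

We use a rational Krylov space with Zolotarev poles, a known tool for approximating $e^{-tK}\mathbf b$ [4]. The additional difficulty is that $K_S$ may be singular or have very large eigenvalues. The estimate must therefore use only $K_S\succeq0$.

**Step 1: The initialization.** Let $k=k(r,p)$, and fix distinct $z_1,\dots,z_k>0$. Let $V\subseteq\mathbb R^p$ be a $k$-dimensional space containing all the vectors $(K+z_jI)^{-1}\mathbf b$.

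In an orthonormal basis adapted to $V$, the condition $K_S|_V=K|_V$ fixes $k$ columns of a symmetric matrix. This amounts to $kp-k(k-1)/2$ linear conditions, which $S=I_m$ satisfies. Lemma 2.2 provides a solution $S=X_0^TX_0$ with $X_0\in\mathbb R^{r\times m}$.

For $\gamma=0$ the residual of LoRA is $e^{-tK_S}\mathbf b$. The error is therefore $\|D(t)\mathbf b\|$, where
$$D(t)=e^{-tK_S}-e^{-tK}.$$
Both exponentials lie between $0$ and $I$, so $\|D(t)\|_{\rm op}\le1$. If $r\ge p$, then $k=p$ and $D=0$.

**Step 2: A convolution identity.** By construction, $(K_S+z_jI)^{-1}\mathbf b=(K+z_jI)^{-1}\mathbf b$. Hence $h(K_S)\mathbf b=h(K)\mathbf b$ for every rational $h$ that is bounded at infinity and has only simple poles, located among the $-z_j$.

One such function is $R(\lambda)=\prod_j\frac{\lambda-z_j}{\lambda+z_j}$. Put $\mathbf w=R(K)\mathbf b=R(K_S)\mathbf b$. For $s>\max_j z_j$, another is
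$$h(\lambda)=\frac{1-R(s)R(\lambda)}{s+\lambda},$$
because $R(s)R(-s)=1$ removes the pole at $-s$. It follows that
$$\big[(sI+K_S)^{-1}-(sI+K)^{-1}\big]\mathbf b=R(s)\big[(sI+K_S)^{-1}-(sI+K)^{-1}\big]\mathbf w .$$
By partial fractions, $R(s)=1+\int_0^\infty e^{-st}\beta(t)\,dt$ for some $\beta$ in $\mathcal V=\operatorname{span}\{e^{-z_jt}\}$. Inverting the Laplace transform gives
$$D(t)\mathbf b=D(t)\mathbf w+\int_0^t\beta(t-\tau)D(\tau)\mathbf w\,d\tau .$$
Thus $\|D(t)\mathbf b\|\le(1+\|\beta\|_{L^1})\|\mathbf w\|$.

**Step 3: The bound $\|\beta\|_{L^1}\le2k$.** This is a case of an estimate from [6], whose proof we include. Since $|R|=1$ on the imaginary axis, the map $g\mapsto g+\beta*g$ is an isometry of $L^2(\mathbb R)$. Apply it to functions supported on the negative half-line and restrict the result to the positive half-line. This shows that the integral operator with kernel $\beta(t+\tau)$ has norm at most one on $L^2(0,\infty)$.

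The kernel is symmetric and lies in $\mathcal V\otimes\mathcal V$. So
$$\beta(t+\tau)=\sum_{j\le k}\sigma_j\varphi_j(t)\varphi_j(\tau)$$
for an orthonormal basis $(\varphi_j)$ of $\mathcal V$, with $|\sigma_j|\le1$. Setting $\tau=t$ and integrating gives $\frac12\|\beta\|_{L^1}\le k$.

**Step 4: Conclusion.** We have $\|\mathbf w\|\le\|\mathbf b\|\max_{[1,\kappa]}|R|$. By continuity, requiring distinct $z_j$ does not change the infimum $\zeta_k$. Hence $\mathcal E\le(2k+1)\zeta_k$, and (7) gives the upper bound in (8).

Finally, as $\gamma\to0$, solutions of (1) converge to the one above uniformly on each $[0,T]$. By (2), the error after time $T$ exceeds the error at time $T$ by at most $2e^{-T}\|\mathbf b\|$. So the infimum over $\gamma>0$ obeys the same bound. ∎

## Appendix E. Lower Bound in Theorem 2.6

In this appendix, $x\lesssim y$ means $x\le(p\kappa)^Cy$ for an absolute constant $C$. Since $p\ge3$, this absorbs numerical factors.

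**Step 1: The instance.** Put $q=p-1$, $m=r+1$ and $k=k(r,q)+1$. Since $r\le q-1$, we have $k\le q$. By the maximality of $k(r,q)$,
$$kq-\tfrac{k(k-1)}2\ge\tfrac{r(r+3)}2+1=\tfrac{m(m+1)}2 .$$

Following Fekete's method [5], choose $\lambda_1,\dots,\lambda_k\in[1,\kappa]$ to maximize $\prod_{i<l}\frac{|\lambda_i-\lambda_l|}{\lambda_i+\lambda_l}$. Each point is optimal given the others, so
$$\prod_{l\le k,\ l\ne i}\frac{|\lambda_i-\lambda_l|}{\lambda_i+\lambda_l}\ge\zeta_{k-1}\qquad(i\le k). \tag{10}$$

Set the remaining $\lambda_i$ equal to 1, and take $M_1,\dots,M_q$ from Lemma B.1. Append a zero row and a zero column to each. Let $M_p$ have a single 1, in the new corner, and let
$$\mathbf b=\mathbf e_1+\dots+\mathbf e_k+\mathbf e_p .$$
The Gram matrix of these $p$ measurements has spectrum in $[1,\kappa]$. All gradients are block diagonal, so (1) splits into a corner system and a main system, which share only $\gamma$.

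Fix any initialization with $r$ rows and any $\gamma\ge0$, and put $\varepsilon=\sup_t\|\mathbf u(t)-\mathbf u_*(t)\|$. Since $\|\mathbf b\|\lesssim1$, by (7) it suffices to prove $\zeta_{k-1}\lesssim\varepsilon$. As $\zeta_{k-1}\le1$, we may assume $\varepsilon\le1/100$.

**Step 2: The corner forces $\gamma$ to be small.** Let $\mathbf y^T$ be the last row of $Y$, let $\mathbf x$ be the last column of $X$, and put $u=\langle\mathbf y,\mathbf x\rangle$. Then
$$\dot{\mathbf y}=(1-u)\mathbf x,\qquad \dot{\mathbf x}=\gamma(1-u)\mathbf y .$$
Up to the factor $\gamma$, this is the trace-squared system of [14] with $n=1$. Both vectors remain multiples of $\mathbf x(0)$, and $\|\mathbf x\|^2-\gamma\|\mathbf y\|^2$ is constant. Hence
$$\dot u=(1-u)\nu,\qquad \nu=\|\mathbf x\|^2+\gamma\|\mathbf y\|^2=\sqrt{\|\mathbf x(0)\|^4+4\gamma u^2}.$$
So $1-u(t)=\exp(-\int_0^t\nu)$, and both $u$ and $\nu$ are nonnegative and nondecreasing.

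From $|1-u(t)-e^{-t}|\le\varepsilon$ we obtain
$$\left|\int_0^t\nu-t\right|\le2e^3\varepsilon\le41\varepsilon\qquad(0\le t\le3).$$
Monotonicity gives $\nu(1)\ge1-41\varepsilon$ and $\nu(2)\le1+82\varepsilon$. Also $u(2)\ge0.85$ and $u(1)\le0.65$, so $u(2)^2-u(1)^2\ge1/4$. Therefore
$$\gamma\le4\gamma\big(u(2)^2-u(1)^2\big)=\nu(2)^2-\nu(1)^2\le300\varepsilon. \tag{11}$$

**Step 3: The main system is almost linear.** From now on $Y,X,G,\mathcal M,K$ refer to the main system. Let $\mathbf a(t)$ be its residual, so that $G=-\mathcal M^*(\mathbf a)$. Full fine-tuning has residual
$$\mathbf a_*(t)=\sum_{i\le k}e^{-\lambda_it}\mathbf e_i ,$$
and $\|\mathbf a-\mathbf a_*\|\le\varepsilon$.

Since $\|X\|\ge\|X_0\|$, equation (2) and Lemma B.1(ii) give
$$\tfrac d{dt}\|\mathbf a\|^2\le-\frac{\|X_0\|^2}m\|\mathbf a\|^2 .$$
But $\|\mathbf a(0)\|=\sqrt k$ and $\|\mathbf a(1/\kappa)\|\ge\sqrt k/e-\varepsilon\ge\sqrt k/3$. Thus $\|X_0\|^2\le m\kappa\ln9$. With $S=X_0^TX_0$, it follows that $\|K_S\|_{\rm op}\lesssim1$.

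By (2) and (3), $\|G\|\lesssim1$, $\|Y\|\lesssim\sqrt t$ and $\|X\|\lesssim\sqrt{1+t}$. Integrating $\dot X=-\gamma Y^TG$ and using (11) gives $\|X-X_0\|\lesssim\varepsilon t^{3/2}$. Consequently
$$\dot{\mathbf a}=-K_S\mathbf a+\mathbf h,\qquad \mathbf h=\mathcal M\big(G(X^TX-S)+\gamma YY^TG\big),\qquad \|\mathbf h(t)\|\lesssim\varepsilon(1+t)^2 .$$

The difference $\mathbf d=\mathbf a-\mathbf a_*$ satisfies $\dot{\mathbf d}=-K_S\mathbf d-K_{S-I}\mathbf a_*+\mathbf h$ and $\mathbf d(0)=0$. Integrate from $0$ to $t$, use $\|\mathbf d\|\le\varepsilon$, and take the $j$th coordinate. For every $j\le q$, this gives
$$F_j(t):=\sum_{i\le k}\frac{(K_{S-I})_{ij}}{\lambda_i}\big(1-e^{-\lambda_it}\big),\qquad |F_j(t)|\lesssim\varepsilon(1+t)^3. \tag{12}$$

**Step 4: Separating the exponentials.** By (12), $\|e^{-t/k}F_j\|_{L^2(0,\infty)}\lesssim\varepsilon$. The function $e^{-t/k}F_j$ is a combination of the exponentials $e^{-\mu_it}$, where $\mu_0=1/k$ and $\mu_i=\lambda_i+1/k$ for $1\le i\le k$.

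By the Müntz distance formula [3, §4.2], the distance in $L^2(0,\infty)$ from $e^{-\mu_it}$ to the span of the other exponentials is
$$\frac1{\sqrt{2\mu_i}}\prod_{l\ne i}\frac{|\mu_i-\mu_l|}{\mu_i+\mu_l}.$$
Let $i\ge1$. The factor with $l=0$ is at least $1/3$. For $l\ge1$ we have $\mu_i+\mu_l\le(1+1/k)(\lambda_i+\lambda_l)$. By (10), the distance is at least $\zeta_{k-1}/(3e\sqrt{2\mu_i})$. Hence
$$\zeta_{k-1}\,|(K_{S-I})_{ij}|\lesssim\varepsilon\qquad(i\le k,\ j\le q).$$

Lemma B.1(iii) now yields $\zeta_{k-1}\|S-I_m\|\lesssim\varepsilon$. Since $S$ has rank at most $r=m-1$, we have $\|S-I_m\|\ge1$. This proves the lower bound in (8).

**Step 5: Proof of (9).** For $r\le p-1$, solving the quadratic inequality that defines $k(r,p)$ gives
$$k(r,p)=\left\lfloor\frac{r(r+3)}{p+\frac12+\sqrt{(p+\frac12)^2-r(r+3)}}\right\rfloor .$$
For both $p$ and $p-1$, the denominator is $p+\sqrt{p^2-r^2}+O(\sqrt p)$. Under the hypotheses of (9), both $k(r,p)$ and $k(r,p-1)$ are therefore asymptotic to
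$$\frac{r^2}{p+\sqrt{p^2-r^2}}=p-\sqrt{p^2-r^2}.$$
This is at least $r^2/(2p)$, which dominates $\ln p$. Taking logarithms in (8) gives (9). ∎
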